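\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\Qs}{Q^{\star}}

\title[Switching diffusion with unknown rates under slow sampling]
{Statistical inference for ergodic switching diffusion with unknown measurable rates under slow sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 62M05, 62F12, 60J60; Secondary 35R30.}
\keywords{Asymptotic normality, martingale estimating function, sampling condition, semiparametric inference, state-dependent switching.}

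\begin{document}

\begin{abstract}
We estimate the drift and diffusion parameters of a one-dimensional ergodic switching diffusion whose position and regime are observed $n$ times with step $h$, where $nh\to\infty$. The known normal limit requires $nh^2\to0$. We obtain the same limit when the switching rates are unknown bounded measurable functions of the position and $h(\log n)^\kappa\to0$ for some $\kappa>2$. For unknown constant rates, $h\to0$ is enough. No mixing rate is assumed, and no moment beyond finiteness of the Fisher information. The main tool is a stability inequality which controls the conditional moments of the position by the transition probabilities of the regime.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how slowly a switching diffusion may be sampled, and how little may be known about its switching mechanism, without loss in the estimation of its drift and diffusion parameters. A switching diffusion is a pair $(X,Z)$ in which a finite-valued regime $Z$ selects the coefficients of a stochastic differential equation for $X$; see \cite{YZ}. In movement ecology, for instance, $X$ is the position of an animal and $Z$ its behavior, and both can be recorded \cite{Bl}. The rates at which the behavior changes may depend on the habitat \cite{HB}, and hence on the position, in a discontinuous and unknown way. Moreover, a record may be very long while its time step is limited by the device.

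The model we study is
\begin{equation}\label{eq:sde}
dX_t=b(X_t,Z_t,\alpha)\,dt+\sigma(X_t,Z_t,\gamma)\,dw_t ,
\end{equation}
with $(X,Z)$ observed at the times $t_j=jh$, $0\le j\le n$. For a Markov chain $Z$ with a constant generator $Q$, Cheng and Masuda \cite[Theorem 3.2]{CM} proved that the Gaussian quasi-maximum likelihood estimator (GQMLE) of $\theta=(\alpha,\gamma)$ is asymptotically normal at the rates $\sqrt{nh}$ and $\sqrt n$. They assumed that the invariant law has moments of all orders and that
\[
nh\to\infty,\qquad nh^2\to0 .
\]

Several extensions have appeared since. In \cite{C1}, the noise is a pure-jump L\'evy process and the rates are smooth parametric functions of the position, again under $nh^2\to0$. The work \cite{C2} treats jumps of infinite variation as a nuisance, and \cite{C3} estimates smooth rates and coefficients pointwise, with nonparametric rates of convergence. The closest recent result is the local asymptotic normality in \cite{C4}, proved in any dimension for observed and for hidden regimes. It shows that the covariance in \cite{CM} is optimal. It requires $nh^2\to0$, parametric rates with six derivatives in the position, exponential ergodicity and all moments. That paper drops the sampling condition in a statement on the limiting information with the diffusion parameter held fixed.

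For diffusions without switching, there are two classical ways to go beyond $nh^2\to0$. One expands the conditional moments to higher order in $h$, and reaches $nh^p\to0$ for a prescribed $p$ \cite{Ke,UY}. The other uses the exact conditional moments in a martingale estimating function \cite{BS,So}. Under switching, both need $Q$. Already the $h^2$ term of the second conditional moment contains $\sum_kq_{ik}(x)\sigma^2(x,k,\gamma)$, and later terms contain derivatives of the rates. A merely measurable $Q(\cdot)$ admits no such expansion, and there is no smoothness on which to base a sufficiently accurate estimator of it. Infinite-dimensional nuisance parameters in diffusion models were studied in \cite{Ni}, under metric entropy conditions on the nuisance class.

We show that the conclusion of \cite[Theorem 3.2]{CM} can nevertheless be attained, with the same covariance, if $nh\to\infty$ and either of the following holds:
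\begin{itemize}
\item[(A)] the rates are unknown bounded measurable functions of the position, and $h(\log n)^\kappa\to0$ for some $\kappa>2$;
\item[(B)] the rates are unknown constants, as in \cite{CM}, and $h\to0$, however slowly.
\end{itemize}
Thus the admissible length of the record grows from $o(1/h)$ to $\exp(h^{-c})$, for any $c<1/2$, in case (A), and is unrestricted in case (B). Case (B) adapts the martingale method of \cite{BS,So}. The main contribution is case (A). It rests on the following fact: any rate function that fits the observed regime transitions in the weak norm of $H^{-1}$ gives the conditional moments of $X$ accurately enough, even if it is far from the true one in $L^2$.

Our results are theoretical and one-dimensional. The estimator is not in closed form, and we do not know whether the logarithmic condition in (A) is necessary.

Section \ref{sec:setup} fixes the model and the assumptions. Section \ref{sec:inf} defines the estimator and states the main theorem, followed by an example. Section \ref{sec:Q} states the stability inequality. The proofs are collected in Section \ref{sec:proofs}.

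\section{Model setup}\label{sec:setup}

Write $S=\{1,\dots,N\}$, $Y=(X,Z)$, $y=(x,i)\in\mathbb R\times S$ and $a=\sigma^2$. The components of \eqref{eq:sde} are as follows.
\begin{itemize}
\item $w$ is a standard Wiener process on $\mathbb R$.
\item $Z$ jumps from $i$ to $k\ne i$ with intensity $q_{ik}(X_t)$. Here $Q=(q_{ik})$ is a \emph{rate function}: a bounded Borel map from $\mathbb R$ to the $N\times N$ matrices with nonnegative off-diagonal entries and zero row sums. The jumps are obtained by thinning a Poisson clock. The clock with its marks, $w$ and $Y_0$ are independent.
\item $\theta=(\alpha,\gamma)$ ranges over a compact convex set $\Theta=\Theta_\alpha\times\Theta_\gamma\subset\mathbb R^{p_\alpha}\times\mathbb R^{p_\gamma}$.
\end{itemize}
The true values are $\ts\in\operatorname{int}\Theta$ and $\Qs$. The model of \cite{CM} is the case where $Q$ is constant and regime $i$ involves only the coordinates $\alpha_i,\gamma_i$. We observe $Y_{t_0},\dots,Y_{t_n}$, and always suppose that
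\[
h=h_n\to0,\qquad T=T_n:=nh\to\infty .
\]
We write $\E_y^{\theta,Q}$ for the expectation under $(\theta,Q)$ with $Y_0=y$. Stochastic limits refer to the true law.

\begin{assumption}\label{a1}
\begin{enumerate}
\item $b$ and $\sigma$ are Lipschitz in $x$, uniformly in $(i,\theta)$, and $\sigma>0$.
\item For $k,l\le2$, the derivatives $\partial_\theta^k\partial_x^lb$ and $\partial_\theta^k\partial_x^l\sigma$ exist and are continuous. These derivatives and $1/\sigma$ are bounded by $C(1+|x|)^C$.
\end{enumerate}
\end{assumption}

Solving \eqref{eq:sde} between the rings of the clock gives a nonexplosive strong Markov process for every $(\theta,Q)$.

\begin{assumption}\label{a2}
Under $(\ts,\Qs)$, the process $Y$ has exactly one invariant law $\nu$. Moreover, $Y_0\sim\nu$, and $\nu(\mathbb R\times\{i\})>0$ for every $i$.
\end{assumption}

\begin{assumption}\label{a3}
\begin{enumerate}
\item If $(b,a)(\cdot,\theta)=(b,a)(\cdot,\ts)$ holds $\nu$-a.e., then $\theta=\ts$.
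\item The following matrix, whose integrands are evaluated at $\ts$, is finite and positive definite:
\[
\I:=\operatorname{diag}\left(\int\frac{(\partial_\alpha b)^{\otimes2}}{a}\,d\nu,\ \int\frac{(\partial_\gamma a)^{\otimes2}}{2a^2}\,d\nu\right).
\]
\end{enumerate}
\end{assumption}

These assumptions hold in the setting of \cite[Theorem 3.2]{CM}, where $\I$ is the matrix whose inverse is the limiting covariance.

\section{Gaussian quasi-score inference}\label{sec:inf}

For large $n$, put $R=R_n:=\log\log\min(T,1/h)$. Let $J_r=(-r,r)$ and $\omega_r(x)=\omega(|x|-r)$. Here $\omega:\mathbb R\to[0,1]$ is a fixed smooth function equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-1/2,\infty)$. For a finite signed measure $\mu$ on $\mathbb R\times S$, define the Hilbert seminorm
\[
[\mu]_r:=\sup\Big\{\mu(\phi):\ \phi(\cdot,i)\in H_0^1(J_r),\ \sum_i\|\phi(\cdot,i)\|_{H^1}^2\le1\Big\}.
\]
For vector measures we add the squares over the components. A function is identified with the measure having it as Lebesgue density. Dirac masses satisfy $[\delta_y]_r\le1$. For a finite combination of them, $[\mu]_r^2$ is the quadratic form given by the Dirichlet Green function of $1-\partial_x^2$ on $J_r$.

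We use the statistics
\[
V_{0,j}=(1_{\{Z_{t_j}=k\}})_{k\in S},\qquad V_{l,j}=(X_{t_j}-X_{t_{j-1}})^l\quad(l=1,2),
\]
their exact conditional means $m_l(y;\theta,Q):=\E_y^{\theta,Q}V_{l,1}$, and the residual measures
\[
\M_l(\theta,Q):=\frac1T\sum_{j=1}^n\{V_{l,j}-m_l(Y_{t_{j-1}};\theta,Q)\}\,\delta_{Y_{t_{j-1}}},\qquad l=0,1,2.
\]
With $g_1=\partial_\alpha b/a$ and $g_2=\partial_\gamma a/(2a^2)$, the exactly centered Gaussian quasi-score is
\[
\G_n(\theta,Q):=\Big(\sqrt T\int\omega_Rg_1(\cdot,\theta)\,d\M_1(\theta,Q),\ \sqrt n\int\omega_Rg_2(\cdot,\theta)\,d\M_2(\theta,Q)\Big).
\]
Our contrast is
\[
\mathbb H_n(\theta,Q):=|\G_n(\theta,Q)|+T^{1/4}\sum_{l=1}^2[\M_l(\theta,Q)]_R+T^{1/2}h^{1/3}[\M_0(\theta,Q)]_{R+1}.
\]
The second term excludes inconsistent roots of the quasi-score. The third makes $Q$ fit the observed regime transitions.

In case (A), let $\mathcal Q_n$ be the set of all rate functions whose off-diagonal entries are at most $R$. In case (B), let it be the subset of constant ones. Equip $\Theta\times\mathcal Q_n$ with the pseudometric
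\begin{equation}\label{eq:d}
d=|\theta-\bar\theta|+\|Q-\bar Q\|_{L^2(J_{R+3})},
\end{equation}
and fix a dense sequence $\mathcal D_n$ in it, for example one made of step functions. We define $(\hat\theta_n,\hat Q_n)$ as the first element of $\mathcal D_n$ such that
\begin{equation}\label{eq:est}
\mathbb H_n(\hat\theta_n,\hat Q_n)\le\inf_{\mathcal D_n}\mathbb H_n+1/n .
\end{equation}

\begin{remark}
The estimator uses neither $\kappa$ nor a bound on $\Qs$, and it has no smoothing parameter. The function $\hat Q_n$ is auxiliary, and we do not claim that it converges in $L^2$.
\end{remark}

Let $D_n=\operatorname{diag}(\sqrt{nh}\,I_{p_\alpha},\sqrt n\,I_{p_\gamma})$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{a1} to \ref{a3} hold, with $h\to0$ and $nh\to\infty$. Suppose that either
\begin{itemize}
\item[(A)] $\Qs$ is an arbitrary rate function and $h(\log n)^\kappa\to0$ for some $\kappa>2$; or
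\item[(B)] $\Qs$ is known to be constant.
\end{itemize}
Then
\[
D_n(\hat\theta_n-\ts)=\I^{-1}\G_n(\ts,\Qs)+o_p(1)\xrightarrow{\mathcal L}N(0,\I^{-1}).
\]
\end{theorem}

The sampling condition in (A) holds whenever $nh^p\to0$ for some $p$, so one estimator serves all such designs. The matrix $\I^{-1}$ is the efficiency bound that \cite[Theorem 3.1]{C4} gives for smooth parametric rates and $nh^2\to0$. We do not extend that lower bound here.

Let $\nu_n=n^{-1}\sum_{j=1}^n\delta_{Y_{t_{j-1}}}$ and, with the integrands evaluated at $\theta$, set
\[
\I_n(\theta):=\operatorname{diag}\left(\int\omega_R\frac{(\partial_\alpha b)^{\otimes2}}{a}\,d\nu_n,\ \int\omega_R\frac{(\partial_\gamma a)^{\otimes2}}{2a^2}\,d\nu_n\right).
\]

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, $\I_n(\hat\theta_n)\xrightarrow{p}\I$ and
\[
\I_n(\hat\theta_n)^{1/2}D_n(\hat\theta_n-\ts)\xrightarrow{\mathcal L}N(0,I_{p_\alpha+p_\gamma}).
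\]
\end{corollary}

\subsection{An example: Ornstein--Uhlenbeck regimes}

Consider
\[
dX_t=-\beta_{Z_t}X_t\,dt+\sigma_{Z_t}\,dw_t,\qquad \beta_i,\sigma_i>0 .
\]
Let the off-diagonal rates be any Borel functions with values in a compact subset of $(0,\infty)$. They may, for example, jump at unknown thresholds. The generator maps $x^2$ to a function bounded above by $C-cx^2$. Compact sets are small, by the lower bound on the rates and the density bound in Lemma \ref{lem:dens}, whose proof uses no ergodicity. Hence there is a unique invariant law, which charges every regime and has a second moment \cite{MT}. Theorem \ref{thm:main} applies to the stationary solution. The information is diagonal, with entries $\sigma_i^{-2}\int x^2\nu(dx,i)$ for $\beta_i$ and $2\sigma_i^{-2}\nu(\mathbb R\times\{i\})$ for $\sigma_i$.

A change of estimator is necessary. If $Q$ is constant and all regimes have the same true values $(\beta,\sigma)$, the sampled process is a Gaussian autoregression. The GQMLE of $\sigma_i^2$ then has fluctuations of order $n^{-1/2}$ around
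\[
\sigma^2\,\frac{1-e^{-2\beta h}}{2\beta h}=\sigma^2\{1-\beta h+O(h^2)\}.
\]
Its centered normal limit therefore fails unless $nh^2\to0$.

Finally, for constant irreducible $Q$ one may allow some $\beta_i<0$, provided the stationary mean of $\beta_{Z_t}$ is positive. The invariant law then has a power tail \cite{SY}, so the moment assumptions of \cite{CM,C4} fail. Theorem \ref{thm:main} still applies if the second moment is finite.

\section{Elimination of generator $Q$}\label{sec:Q}

The key estimate is deterministic, and we state it on a circle $\mathbb T$. Regard a function on $\mathbb T\times S$ as a column vector of functions on $\mathbb T$, and regard $a>0$ and $b$ as diagonal matrices. Put
\[
Lf=\tfrac12af''+bf',\qquad \A=L+Q,\qquad P_t=e^{t\A}.
\]
These operators act on matrix-valued functions column by column. Thus the $(i,k)$ entry of $P_hI_N(x)$ is the probability of being in regime $k$ at time $h$ when starting from $(x,i)$. Let $\|\cdot\|_s$ be the norm of $H^s=H^s(\mathbb T)$. We assume that, for some $K\ge2$,
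\begin{equation}\label{eq:K}
1\le\operatorname{length}(\mathbb T)\le K,\qquad \|a\|_{C^2},\ \|a^{-1}\|_\infty,\ \|b\|_{C^2},\ \|Q\|_\infty\le K .
\end{equation}

\begin{theorem}\label{thm:stab}
Let $Q$ and $\bar Q$ be measurable rate functions satisfying \eqref{eq:K} with the same $a$ and $b$, and let $P_t$ and $\bar P_t$ be their semigroups. Let $\psi:\mathbb T\to\mathbb R$ satisfy $\|\psi\|_{C^3}\le K$. There is $\Gamma=\exp(CK^C)$, with $C$ depending only on $N$, with the following property. If $\lambda\ge1$, $0<\lambda\sqrt h\le1/\Gamma$ and $\chi=e^{-\lambda\psi}$, then
\[
\|\chi\,(P_h-\bar P_h)f\|_{-1}\le\Gamma h\,\|f\|_{C^4}\,\|\chi\,(P_h-\bar P_h)I_N\|_{-1}
\]
for every $f\in C^4$ that does not depend on the regime.
\end{theorem}

Point masses belong to $H^{-1}$ in dimension one, so the data control the right-hand side at a parametric rate. The factor $h$ then makes the left-hand side negligible. The weight $\chi$ localizes the estimate, which lets us pass from the circle to the line.

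Recovering $Q$ from $P_hI_N$ is a matrix version of the inverse potential problem with final-time data; see \cite{PK} for the scalar problem. Theorem \ref{thm:stab} avoids that ill-posed recovery. Its proof uses a matrix form of the classical ground-state transform, together with conjugation by exponential weights as in Davies' method \cite{Da}.

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary lemmas}

The constants $C$ and $\Gamma$ may change from line to line. In Lemma \ref{lem:sg} and Section \ref{sec:pfstab}, $\Gamma$ has the form $\exp(CK^C)$. Elsewhere it has the form $\exp(CR^C)$, with $C$ independent of $n$ and of the candidate $(\theta,Q)$. By the choice of $R$,
\begin{equation}\label{eq:Gamma}
\Gamma h^\epsilon\to0\quad\text{and}\quad\Gamma T^{-\epsilon}\to0\qquad\text{for every }\epsilon>0 .
\end{equation}
We take $n$ large, so that $\Qs\in\mathcal Q_n$ and $h\ge1/n$. Put $\varepsilon_n=\exp(-h^{-1/\kappa})$ in case (A) and $\varepsilon_n=0$ in case (B). In both cases $\varepsilon_n=o(n^{-C})$ for every $C$.

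We use freely that $H^1$ and $H^2$ are algebras, and that
\begin{gather*}
\|uv\|_s\le C\|u\|_s\|v\|_1\quad(|s|\le1),\qquad \|u\|_\infty^2\le C\|u\|_0\|u\|_1,\\
[v\mu]_r\le C\|v\|_{H^1(J_r)}[\mu]_r,\qquad [v\nu_n]_r\le\sup_{J_r\times S}|v| .
\end{gather*}
For $t\le1$, $q\ge2$ and $Q\in\mathcal Q_n$, linear growth gives $\E_y^{\theta,Q}|X_t-x|^q\le C_q(1+|x|)^qt^{q/2}$. The probability of a switch before time $t$ is at most $NRt$.

\begin{lemma}\label{lem:sg}
Assume \eqref{eq:K}. For $0<t\le3$, $k\in\{0,1\}$ and $-2\le s\le s'\le2$,
\begin{equation}\label{eq:sg}
\|\A^kP_t\|_{H^s\to H^{s'}}\le\Gamma t^{-k-(s'-s)/2}.
\end{equation}
If $h\le1/\Gamma$, then $h^{-1}-\A:H^2\to H^0$ is invertible. Moreover, the operators
\[
F_t:=\int_0^t(h^{-1}-\A)P_s\,ds=h^{-1}\int_0^tP_s\,ds+1-P_t\qquad(t\le h)
\]
and $F_h^{-1}$ have norm at most $\Gamma$ on $H^{-1}$.
\end{lemma}

\begin{proof}
Integration by parts gives $\Lambda=CK^C\ge1$ such that $B=\Lambda-\A$ satisfies
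\[
\operatorname{Re}\langle Bf,f\rangle\ge\Lambda^{-1}\|f\|_1^2,\qquad|\operatorname{Im}\langle Bf,f\rangle|\le\Lambda\|f\|_1^2 .
\]
Apply the Lax--Milgram lemma and then solve the equation for $f''$. This shows that $B$ and, since $a\in C^2$, also $B^*$ are isomorphisms $H^2\to H^0$. By duality $B$ extends to an isomorphism $H^0\to H^{-2}$. Hence $\|f\|_{2l}$ and $\|B^lf\|_0$ are equivalent up to a factor $\Gamma$ for $l=-1,0,1$.

The operator $B$ is m-sectorial, so $e^{-zB}$ is a holomorphic contraction semigroup on $H^0$ for $|\arg z|<\arctan\Lambda^{-2}$ \cite[Theorem IX.1.24]{Ka}. Cauchy's formula yields $\|B^jP_t\|_{H^0\to H^0}\le\Gamma t^{-j}$ for $j\le3$. This proves \eqref{eq:sg} for $s,s'\in\{-2,0,2\}$, and interpolation gives the other cases. The bound on $F_t$ follows.

Let $h\Lambda^3\le1/4$. Then $h^{-1}\ge\Lambda$, so $h^{-1}-\A$ is invertible. The spectrum and the numerical range of $h\A$ lie in $\Sigma_0$, where
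\[
\Sigma_0=\{|\operatorname{Im}z|\le\tfrac14-\Lambda^2\operatorname{Re}z\},\qquad
\Sigma=\{|\operatorname{Im}z|\le1-2\Lambda^2\operatorname{Re}z\}.
\]
For $z\in\partial\Sigma$, the resolvent on $H^0$ therefore satisfies
\[
\|(z-h\A)^{-1}\|\le1/\operatorname{dist}(z,\Sigma_0)\le C\Lambda^2/(1+|z|).
\]
We have $F_h=\varphi(h\A)$ with $\varphi(z)=(1-z)(e^z-1)/z$, which has no zero in $\Sigma$. On $\Sigma$ we have $\operatorname{Re}z\le1/2$, and $-\operatorname{Re}z\ge|z|/(C\Lambda^2)$ when $|z|>3$. Consequently
\[
\Big|\frac1{\varphi(z)}-1\Big|=\Big|\frac{1+(z-1)e^z}{(z-1)(1-e^z)}\Big|\le\frac{C\Lambda^4}{1+|z|},\qquad z\in\Sigma .
\]
By the holomorphic functional calculus \cite[Chapter 2]{Ha},
\[
F_h^{-1}=1+\frac1{2\pi\mathrm i}\int_{\partial\Sigma}\Big(\frac1{\varphi(z)}-1\Big)(z-h\A)^{-1}dz
\]
has norm at most $\Gamma$ on $H^0$. It commutes with $B^{-1}$, so the same bound holds on $H^{-2}$, and on $H^{-1}$ by interpolation.
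\end{proof}

We now attach a model on a circle to each $(\theta,Q)\in\Theta\times\mathcal Q_n$. Let $\mathbb T$ be $[-R-3,R+3]$ with its endpoints identified, and put $\tilde\omega=\omega_{R+3}$. Replace $(a,b,Q)$ by $(\tilde\omega a+1-\tilde\omega,\ \tilde\omega b,\ \tilde\omega Q)$. The new coefficients satisfy \eqref{eq:K} with $K=CR^C$ and agree with the old ones on $J_{R+2}$. For $\phi\in H^2$, the map $t\mapsto P_t\phi$ is continuous in $H^2$ and $C^1$ in $H^0$. It\^o's formula holds for such functions, by mollification and Krylov's estimate \cite[Section 2.10]{Kr}. In particular, $P_t$ is the transition semigroup of the modified process.

Let $f_l(x,i)=\tilde\omega(x)x^l$ for $l=1,2$, and set
\[
\tilde m_0=P_hI_N,\qquad\tilde m_1=P_hf_1-f_1,\qquad\tilde m_2=P_hf_2-f_2-2f_1\tilde m_1,
\]
where $\tilde m_0(x,i)$ is the $i$th row. Start the original and the modified process at a point of $J_{R+1}\times S$, with the same noises. They coincide until they leave $J_{R+2}$. By the exponential martingale inequality, this happens before time $h$ with probability at most $2\exp\{-1/(CR^2h)\}$. In case (A), the Cauchy--Schwarz inequality therefore gives
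\begin{equation}\label{eq:couple}
|m_l-\tilde m_l|\le\Gamma\varepsilon_n\quad\text{on }J_{R+1}\times S,\qquad l=0,1,2 .
\end{equation}

Write $c_1=b$ and $c_2=a$. In the next lemma a bar denotes evaluation at $(\bar\theta,\bar Q)$, and $d$ is the distance \eqref{eq:d}.

\begin{lemma}\label{lem:mom}
For $(\theta,Q),(\bar\theta,\bar Q)\in\Theta\times\mathcal Q_n$ and $l=1,2$, we have on $J_{R+1}\times S$
\begin{align}
|m_l-hc_l|&\le\Gamma h^2,\label{eq:m1}\\
|m_0-\bar m_0|&\le\Gamma(h^{3/4}d+\varepsilon_n),\label{eq:m2}\\
|m_l-\bar m_l-h(c_l-\bar c_l)|&\le\Gamma(h^{7/4}d+\varepsilon_n).\label{eq:m3}
\end{align}
In case (B), the right-hand side of \eqref{eq:m3} can be replaced by $\Gamma h^2d$.
\end{lemma}

\begin{proof}
If $f$ does not depend on the regime, then $Qf=0$ and $\A f=Lf$. For $f=(\cdot-x)^l$, the function $Lf$ is $C^2$ with polynomially bounded derivatives and equals $c_l$ at $x$. Two applications of Dynkin's formula on the line give \eqref{eq:m1}.

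For the other bounds we use Duhamel's formula. For $f$ independent of the regime, it gives
\begin{equation}\label{eq:duh}
\begin{aligned}
(P_h-\bar P_h)I_N&=\int_0^hP_{h-s}(\A-\bar\A)\bar P_sI_N\,ds,\\
(P_h-\bar P_h)f&=\int_0^hP_sk\,ds+\int_0^hP_{h-s}(\A-\bar\A)\int_0^s\bar P_t\bar Lf\,dt\,ds,
\end{aligned}
\end{equation}
where $k=(L-\bar L)f$.

In case (A), work on $\mathbb T$ with $f=f_1,f_2$. We have
\[
\|(\A-\bar\A)u\|_0\le\Gamma d\|u\|_2,\quad\|k\|_2\le\Gamma d,\quad\|\bar Lf\|_2\le\Gamma,\quad\|P_t\|_{H^0\to L^\infty}\le\Gamma t^{-1/4}.
\]
In the supremum norm, the first line of \eqref{eq:duh} is thus at most $\Gamma h^{3/4}d$, and the double integral is at most $\Gamma h^{7/4}d$. Also $\|P_sk-k\|_\infty\le\int_0^s\|P_t\A k\|_\infty dt\le\Gamma s^{3/4}d$. On $J_{R+1}$ we have $Lf_1=b$ and $Lf_2-2f_1Lf_1=a$. Now \eqref{eq:m2} and \eqref{eq:m3} follow from \eqref{eq:couple}.

In case (B), $m_0(x,i)$ is the $i$th row of $e^{hQ}$, which gives \eqref{eq:m2}. For the last assertion we work on the line. Since $Z$ does not depend on $x$, the solution $X_t$ is twice differentiable in $x$ in every $L^q$. For $t\le1$, the moments of these derivatives are polynomially bounded in $x$, uniformly in $\theta$ and in the path of $Z$ \cite[Section 2.8]{Kr}. So the semigroups preserve, with uniform bounds, the class of $C^2$ functions with polynomially bounded derivatives. The backward equation holds on this class, and It\^o's formula gives \eqref{eq:duh} for $f=x,x^2$. The function $(\A-\bar\A)\bar P_t\bar Lf$ and the function $\A k$ are both bounded by $\Gamma d(1+|x|)^C$. Hence on $J_{R+1}\times S$ the double integral is at most $\Gamma h^2d$, and $|P_sk-k|\le\Gamma sd$.
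\end{proof}

Put $\M_l^\star=\M_l(\ts,\Qs)$ and $\G_n^\star=\G_n(\ts,\Qs)$.

\begin{lemma}\label{lem:score}
For $g\in L^1(\nu)$, both $\nu_n(g)$ and $\nu_n(\omega_Rg)$ tend to $\nu(g)$ in probability. Moreover, $\G_n^\star\xrightarrow{\mathcal L}N(0,\I)$, and
\begin{equation}\label{eq:noise}
[\M_0^\star]_{R+1}+[\M_1^\star]_R=O_p(\Gamma T^{-1/2}),\qquad[\M_2^\star]_R=O_p(\Gamma n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness of $\nu$ makes the stationary process $Y$ ergodic. For bounded continuous $g$,
\[
\E\Big|\nu_n(g)-\frac1T\int_0^Tg(Y_t)\,dt\Big|\le\sup_{s\le h}\E|g(Y_s)-g(Y_0)|\to0 .
\]
The first claim follows from the ergodic theorem and approximation in $L^1(\nu)$, since $\E|\nu_n(g)|\le\nu(|g|)$.

The summands of $\M_l^\star$ are martingale differences in a Hilbert space. On $\{|X_{t_{j-1}}|<R+1\}$, the conditional variance of $V_{l,j}$ is at most $\Gamma h$ for $l=0,1$ and at most $\Gamma h^2$ for $l=2$. This gives \eqref{eq:noise}.

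Let $\xi_j=(w_{t_j}-w_{t_{j-1}})/\sqrt h$, and evaluate all coefficients at $\ts$. On the same event, the conditional fourth moment of $\sigma(Y_s)-\sigma(Y_{t_{j-1}})$ is at most $\Gamma h$ for $s\in[t_{j-1},t_j]$. By Burkholder's inequality, that of $V_{1,j}-\sigma(Y_{t_{j-1}})\sqrt h\,\xi_j$ is at most $\Gamma h^3$. Orthogonality of martingale differences now shows that the squared $L^2$ distance from $\G_n^\star$ to
\[
\frac1{\sqrt n}\sum_{j=1}^n\Big((\sigma g_1)(Y_{t_{j-1}})\,\xi_j,\ (ag_2)(Y_{t_{j-1}})\,(\xi_j^2-1)\Big)
\]
is at most $\Gamma h^{1/2}+C\int_{|x|\ge R-1}(a|g_1|^2+a^2|g_2|^2)\,d\nu$. This tends to $0$. The summands in the last display are square-integrable martingale differences whose law depends on neither $j$ nor $n$, so Lindeberg's condition holds. Their averaged conditional covariance tends to $\I$ by the first claim. The martingale central limit theorem \cite[Corollary 3.1]{HH} completes the proof.
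\end{proof}

The next two lemmas show that $\nu_n$ is locally close to a regular density. They take the place of a mixing assumption.

\begin{lemma}\label{lem:dens}
Under $(\ts,\Qs)$, for every starting point $y$ and $0<t\le3$, the law of $Y_t$ has a density $p_t(y,\cdot)$ on $J_{R+1}\times S$, and $\|p_t(y,\cdot)\|_{H^1(J_{R+1})}\le\Gamma/t$. For $1\le t\le3$, $x,x'\in J_{R+1}$ and $i\in S$, we have $p_t((x,i),(x',i))\ge1/\Gamma$.
\end{lemma}

\begin{proof}
Let $\mu_t$ be the law of $Y_t$. Take smooth cutoffs $\eta_0,\dots,\eta_4$ that are supported in $J_{R+2}$, equal $1$ on $J_{R+1}$, and have derivatives bounded uniformly in $R$. Choose them so that $\eta_k=1$ on the support of $\eta_{k+1}$. With $s_k=k/2-1$, we show by induction that
\[
\|\eta_k\mu_t\|_{s_k}\le\Gamma t^{-k/4}.
\]
For $k=0$ this holds because $H^1\subset L^\infty$. Suppose it holds for some $k\le3$. For smooth $\phi$, It\^o's formula for $s\mapsto(\eta_{k+1}P_{t-s}\phi)(Y_s)$ gives
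\[
\mu_t(\eta_{k+1}\phi)=(\eta_{k+1}P_t\phi)(y)+\int_0^t(\eta_k\mu_s)(\mathcal KP_{t-s}\phi)\,ds,
\]
where $\mathcal Ku=a\eta_{k+1}'u'+(\frac12a\eta_{k+1}''+b\eta_{k+1}')u$. Let $\|\phi\|_{-s_{k+1}}\le1$. By \eqref{eq:sg}, the first term is at most $C\|P_t\phi\|_1\le\Gamma t^{-(k+1)/4}$, and
\[
\|\mathcal KP_{t-s}\phi\|_{-s_k}\le\Gamma\|P_{t-s}\phi\|_{1-s_k}\le\Gamma(t-s)^{-3/4}.
\]
So the integral is at most $\Gamma\int_0^ts^{-k/4}(t-s)^{-3/4}ds\le\Gamma t^{-(k+1)/4}$. This completes the induction, and $k=4$ gives the first assertion.

For the lower bound, keep only the paths on which the clock does not ring and $X$ stays in $J_{R+2}$. The first restriction costs a constant factor. The change of variable $x\mapsto\int_0^xdz/\sigma(z,i,\gamma^\star)$ gives a unit diffusion on an interval of length at most $CR^C$, with a drift $\beta$ satisfying $|\beta|+|\beta'|\le CR^C$. Its Girsanov density along a path $z$ in this interval is
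\[
\exp\Big(\int_{z_0}^{z_t}\beta-\frac12\int_0^t(\beta^2+\beta')(z_s)\,ds\Big)\ge1/\Gamma .
\]
The images of $x$ and $x'$ lie at distance at least $\epsilon=1/(CR)$ from the boundary. The free Gaussian density between them is at least $1/\Gamma$. A Brownian bridge of duration at most $3$ stays within $\epsilon$ of its mean with probability at least $e^{-C/\epsilon^2}/C$. Finally, the Jacobian $1/\sigma$ is at least $1/(CR)$. The product of these bounds is at least $1/\Gamma$.
\end{proof}

\begin{lemma}\label{lem:design}
Along the indices $n$ for which $T\ge h^{-3/4}$, there are random functions $\varrho_n$ on $J_{R+1}\times S$ such that
\[
\zeta_n:=[\nu_n-\varrho_n]_{R+1}=O_p(h^{1/6}T^{-1/2}).
\]
With probability tending to one, $\varrho_n$ and $1/\varrho_n$ have $H^1(J_{R+1})$ norm at most $\Gamma$.
\end{lemma}

\begin{proof}
Let $\Pi_t$ be the true semigroup on $\mathbb R\times S$. Let $\Phi$ be a bounded measurable map into a separable Hilbert space, and let $t=kh\le T$. Then
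\begin{equation}\label{eq:lag}
\E\|\nu_n(\Phi)-\nu_n(\Pi_t\Phi)\|^2\le C\sup_y\|\Phi(y)\|^2\ t/T .
\end{equation}
Indeed, the variables $\Phi(Y_{t_{j+k}})-\Pi_t\Phi(Y_{t_j})$ are orthogonal when their indices differ by at least $k$, and shifting the index by $k$ changes $\nu_n(\Phi)$ by at most $(2k/n)\sup\|\Phi\|$.

Let $\tau$ and $\tau'$ be the least multiples of $h$ exceeding $h^{1/3}$ and $1$, respectively. Put
\[
\varrho_n=\frac1n\sum_{j=1}^np_\tau(Y_{t_{j-1}},\cdot),\qquad\tilde\varrho_n=\frac1n\sum_{j=1}^np_{\tau+\tau'}(Y_{t_{j-1}},\cdot).
\]
The bound on $\zeta_n$ is \eqref{eq:lag} with $\Phi(y)=\delta_y$ and $t=\tau$. Next take $\Phi(y)=p_\tau(y,\cdot)$, with values in $H^1$, and $t=\tau'$. By Lemma \ref{lem:dens},
\[
\|\varrho_n-\tilde\varrho_n\|_{H^1(J_{R+1})}=O_p(\Gamma h^{-1/3}T^{-1/2})=O_p(\Gamma h^{1/24}).
\]
The same lemma gives $\|\tilde\varrho_n\|_{H^1(J_{R+1})}\le\Gamma$ and $\tilde\varrho_n(x,i)\ge\nu_n(J_{R+1}\times\{i\})/\Gamma$. The numerator tends in probability to $\nu(\mathbb R\times\{i\})>0$. The remaining assertions follow from \eqref{eq:Gamma}.
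\end{proof}

We can now bound the effect of a wrong rate function. Define
\[
e_l(Q)=m_l(\cdot\,;\ts,\Qs)-m_l(\cdot\,;\ts,Q),\qquad
\mathcal E_n(Q)=\frac{\sqrt n}{h}\sum_{l=1}^2[e_l(Q)\nu_n]_R .
\]
The next proof uses Theorem \ref{thm:stab}, which is derived in Section \ref{sec:pfstab} from Lemma \ref{lem:sg} alone.

\begin{lemma}\label{lem:nuis}
With probability tending to one, for all $Q\in\mathcal Q_n$,
\[
\mathcal E_n(Q)\le\Gamma\sqrt T\,h^{-5/8}\,[e_0(Q)\nu_n]_{R+1}+O_p(\Gamma h^{1/24}),
\]
where the last term does not depend on $Q$.
\end{lemma}

\begin{proof}
In case (B), Lemma \ref{lem:mom} gives $\mathcal E_n(Q)\le\Gamma\sqrt{Th}\,|Q-\Qs|$. Test $e_0(Q)\nu_n$ in each regime against a fixed cutoff of positive $\nu$-integral. With probability tending to one, this yields
\[
C[e_0(Q)\nu_n]_{R+1}\ge|e^{hQ}-e^{h\Qs}|\ge h|Q-\Qs|/2
\]
for all $Q$, and the claim follows.

Consider case (A). If $T<h^{-3/4}$, then \eqref{eq:m1} gives $\mathcal E_n(Q)\le\Gamma\sqrt{Th}\le\Gamma h^{1/8}$. We may thus assume $T\ge h^{-3/4}$. Define $\tilde e_l$ like $e_l(Q)$, with $\tilde m_l$ in place of $m_l$. In \eqref{eq:duh} we now have $k=0$, and $\|P_t\|_{H^0\to H^1}\le\Gamma t^{-1/2}$ gives
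\begin{equation}\label{eq:H1}
\|\tilde e_0\|_1\le\Gamma h^{1/2},\qquad\|\tilde e_l\|_1\le\Gamma h^{3/2}\quad(l=1,2).
\end{equation}

Apply Theorem \ref{thm:stab} to $f_1$ and $f_2$, with $\lambda=h^{-1/\kappa}$ and $\psi(x)=\psi_0(|x|-R)$. Here $\psi_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The condition $\lambda\sqrt h\le1/\Gamma$ holds because $\kappa>2$. The weight $\chi$ equals $1$ on $J_R$, and $\chi-\varepsilon_n$ vanishes outside $J_{R+1}$. Since $\psi\ge0$ has a bounded second derivative, $(\psi')^2\le C\psi$, whence $|\chi'|\le C\sqrt\lambda$. Also $\int|\chi'|\le2$. Thus $\|\chi-\varepsilon_n\|_1\le\Gamma\lambda^{1/4}\le\Gamma h^{-1/8}$. Writing $\chi=(\chi-\varepsilon_n)+\varepsilon_n$, we obtain for $l=1,2$
\begin{equation}\label{eq:loc}
[\tilde e_l]_R\le C\|\chi\tilde e_l\|_{-1}\le\Gamma h\|\chi\tilde e_0\|_{-1}\le\Gamma h\big(h^{-1/8}[\tilde e_0]_{R+1}+\varepsilon_n\big).
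\end{equation}

On the event of Lemma \ref{lem:design}, for every $v\in H^1$ and $r\in\{R,R+1\}$,
\[
[v\nu_n]_r\le\Gamma([v]_r+\zeta_n\|v\|_1),\qquad[v]_r\le\Gamma([v\nu_n]_r+\zeta_n\|v\|_1).
\]
Use the first inequality for $\tilde e_l$ and the second for $\tilde e_0$. Together with \eqref{eq:couple}, \eqref{eq:H1} and \eqref{eq:loc}, this gives
\[
h^{-1}[e_l(Q)\nu_n]_R\le\Gamma h^{-1/8}\big([e_0(Q)\nu_n]_{R+1}+h^{1/2}\zeta_n+\varepsilon_n/h\big).
\]
Multiply by $\sqrt n=\sqrt{T/h}$, and note that $\sqrt n\,h^{3/8}\zeta_n=O_p(h^{1/24})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Write $u_n(\theta)=D_n(\theta-\ts)$, so that $\sqrt T|\theta-\ts|\le|u_n(\theta)|$. By definition,
\begin{equation}\label{eq:id}
\M_l(\theta,Q)=\M_l^\star+h^{-1}\{m_l(\cdot\,;\ts,\Qs)-m_l(\cdot\,;\theta,Q)\}\nu_n .
\end{equation}
Apply Lemma \ref{lem:mom} to $(\theta,Q)$ and $(\ts,Q)$. We get
\begin{equation}\label{eq:M0}
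\big[\M_0(\theta,Q)-\M_0^\star-h^{-1}e_0(Q)\nu_n\big]_{R+1}\le\Gamma(h^{-1/4}|\theta-\ts|+\varepsilon_n/h)
\end{equation}
and, for $l=1,2$,
\begin{multline}\label{eq:Ml}
\big[\M_l(\theta,Q)-\M_l^\star+\{c_l(\theta)-c_l(\ts)\}\nu_n-h^{-1}e_l(Q)\nu_n\big]_R\\
\le\Gamma(h^{3/4}|\theta-\ts|+\varepsilon_n/h).
\end{multline}

Test \eqref{eq:Ml} against $\omega_Rg_l(\cdot,\theta)$. As a map from $\Theta$ to $H_0^1(J_R)$, this function is bounded and Lipschitz with constant $\Gamma$. After normalization, the terms contribute to $\G_n(\theta,Q)$ as follows.
\begin{itemize}
\item By \eqref{eq:noise}, the terms $\M_l^\star$ give $\G_n^\star+O_p(\Gamma)|\theta-\ts|$.
\item Since $c_1$ depends only on $\alpha$ and $c_2$ only on $\gamma$, Taylor's formula shows that the terms in $c_l$ give $-\I_n(\ts)u_n(\theta)$, up to $\Gamma|\theta-\ts||u_n(\theta)|$.
\item The terms in $e_l(Q)$ give at most $\Gamma\mathcal E_n(Q)$.
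\item The right-hand side of \eqref{eq:Ml} gives at most $\Gamma h^{1/4}(1+|u_n(\theta)|)$.
\end{itemize}
Hence, uniformly on $\Theta\times\mathcal Q_n$,
\begin{multline}\label{eq:G}
|\G_n(\theta,Q)-\G_n^\star+\I_n(\ts)u_n(\theta)|\\
\le O_p(\Gamma)\,(|\theta-\ts|+h^{1/4})(1+|u_n(\theta)|)+\Gamma\mathcal E_n(Q).
\end{multline}
By Lemma \ref{lem:score}, $\I_n(\ts)\xrightarrow{p}\I$.

Let $\theta_n^\circ=\ts+D_n^{-1}\I^{-1}\G_n^\star$, which lies in $\Theta$ with probability tending to one. Since $e_l(\Qs)=0$, the bounds \eqref{eq:noise} and \eqref{eq:M0}--\eqref{eq:G} yield
\[
\mathbb H_n(\theta_n^\circ,\Qs)=o_p(1)+O_p(\Gamma T^{-1/4})+O_p(\Gamma h^{1/12})=o_p(1).
\]
Approximating $(\theta_n^\circ,\Qs)$ from $\mathcal D_n$ and using Lemma \ref{lem:mom}, we get $\inf_{\mathcal D_n}\mathbb H_n\le\mathbb H_n(\theta_n^\circ,\Qs)+\Gamma\sqrt n\,\varepsilon_n/h$. By \eqref{eq:est},
\begin{equation}\label{eq:small}
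\mathbb H_n(\hat\theta_n,\hat Q_n)=o_p(1).
\end{equation}

\subsubsection{Consistency}

We first show that there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:coer}
\sum_{l=1}^2\nu_n\big(\omega_R\{c_l(\theta)-c_l(\ts)\}^2\big)\ge c|\theta-\ts|^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
Consider the compact set of pairs $(\theta,v)$ with $\theta\in\Theta$, $|v|=1$ and $\theta-\ts=|\theta-\ts|v$. On it, put
\[
H(y;\theta,v)=\sum_{l=1}^2\Big(\int_0^1\partial_\theta c_l(y,\ts+s(\theta-\ts))\cdot v\,ds\Big)^2 .
\]
This function is continuous. By Assumption \ref{a3}, it vanishes $\nu$-a.e.\ for no pair: use part (1) if $\theta\ne\ts$ and part (2) otherwise. By compactness there is $r$ such that $\nu(1_{J_r}H)$ is bounded away from zero over all pairs. Lemma \ref{lem:score} and equicontinuity give $\nu_n(1_{J_r}H)\to\nu(1_{J_r}H)$ in probability, uniformly in $(\theta,v)$. The left-hand side of \eqref{eq:coer} equals $|\theta-\ts|^2\nu_n(\omega_RH)$, so \eqref{eq:coer} follows.

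By \eqref{eq:small}, $[\M_l(\hat\theta_n,\hat Q_n)]_R=o_p(T^{-1/4})$ for $l=1,2$. Then \eqref{eq:id}, \eqref{eq:m1} and \eqref{eq:noise} give
\[
\big[\{c_l(\hat\theta_n)-c_l(\ts)\}\nu_n\big]_R=O_p\big(\Gamma(T^{-1/4}+h)\big).
\]
Test this against $\omega_R\{c_l(\hat\theta_n)-c_l(\ts)\}$, whose $H^1$ norm is at most $\Gamma|\hat\theta_n-\ts|$. In view of \eqref{eq:coer},
\begin{equation}\label{eq:cons}
|\hat\theta_n-\ts|=O_p\big(\Gamma(T^{-1/4}+h)\big).
\end{equation}

\subsubsection{Asymptotic normality}

Put $\hat u_n=u_n(\hat\theta_n)$. By \eqref{eq:small}, we have $[\M_0(\hat\theta_n,\hat Q_n)]_{R+1}=o_p(T^{-1/2}h^{-1/3})$. Hence \eqref{eq:M0} and \eqref{eq:noise} give
\[
\sqrt T\,[e_0(\hat Q_n)\nu_n]_{R+1}\le o_p(h^{2/3})+O_p(\Gamma h)+\Gamma h^{3/4}|\hat u_n| .
\]
As $2/3-5/8=1/24$, Lemma \ref{lem:nuis} yields $\mathcal E_n(\hat Q_n)\le O_p(\Gamma h^{1/24})(1+|\hat u_n|)$. Insert this bound and \eqref{eq:cons} into \eqref{eq:G}. Since $\G_n(\hat\theta_n,\hat Q_n)=o_p(1)$ by \eqref{eq:small}, we obtain from \eqref{eq:Gamma}
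\[
|\G_n^\star-\I\hat u_n|\le o_p(1)(1+|\hat u_n|).
\]
The matrix $\I$ is invertible and $\G_n^\star=O_p(1)$. Therefore $\hat u_n=O_p(1)$, and then $\hat u_n=\I^{-1}\G_n^\star+o_p(1)$. Lemma \ref{lem:score} gives the limit law. \qed

\subsection{Proof of Corollary \ref{cor}}

We have $|\I_n(\hat\theta_n)-\I_n(\ts)|\le\Gamma|\hat\theta_n-\ts|=o_p(1)$ by \eqref{eq:cons}, and $\I_n(\ts)\xrightarrow{p}\I$ by Lemma \ref{lem:score}. Theorem \ref{thm:main} and Slutsky's lemma finish the proof. \qed

\subsection{Proof of Theorem \ref{thm:stab}}\label{sec:pfstab}

We may take $\|f\|_{C^4}=1$. The matrix $Q$ acts by multiplication on the left. So for a matrix-valued $\xi$ and a vector- or matrix-valued $v$, both in $H^2$,
\begin{equation}\label{eq:prod}
\A(\xi v)=(\A\xi)v+\mathcal C(\xi,v),
\end{equation}
where
\[
\mathcal C(\xi,v)=\tfrac12a\xi v''+(a\xi'+b\xi)v'=(a\xi v')'+(b-a')\xi v'-\tfrac12a\xi v''.
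\]
The term $\mathcal C$ does not involve the rates, and \eqref{eq:prod} holds for $\bar\A=L+\bar Q$ as well.

We treat two cases in parallel, for $0\le t\le h$:
\begin{align*}
\text{(I)}\quad&G_t=\bar P_tI_N,&W_t&=\chi(P_t-\bar P_t)I_N;\\
\text{(II)}\quad&G_t=\frac{\bar P_tf-f}h=\frac1h\int_0^t\bar P_sLf\,ds,&W_t&=\frac1h\,\chi(P_t-\bar P_t)f .
\end{align*}
Let $\mathcal B=\chi\A\chi^{-1}-\A$. Since $(Q-\bar Q)f=0$, in both cases
\begin{equation}\label{eq:W}
\partial_tW_t=(\A+\mathcal B)W_t+\chi(Q-\bar Q)G_t,\qquad W_0=0,
\end{equation}
and $W$ is continuous in $H^2$ and $C^1$ in $H^0$. A direct computation gives $\mathcal Bu=\lambda(a\psi'u)'+cu$, where
\[
c=\tfrac12a\{\lambda\psi''+\lambda^2(\psi')^2\}+\lambda b\psi'-\lambda(a\psi')',\qquad\|c\|_1\le\Gamma\lambda^2 .
\]

\smallskip
\emph{Step 1: a quotient gains one derivative.}
In case (I), $\bar\A G_t=\partial_tG_t=\bar P_t\bar Q$. In case (II), $Lf\in H^2$ and $\bar\A G_t=h^{-1}\int_0^t\bar P_s\bar\A Lf\,ds$. By \eqref{eq:sg}, in both cases
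\[
\|G_t\|_2\le\Gamma,\qquad\|\bar\A G_t\|_1\le\Gamma t^{-1/2}.
\]
Moreover, for $s\le t$,
\begin{equation}\label{eq:time}
\|G_t-G_s\|_1\le
\begin{cases}\Gamma(t-s)/\sqrt t&\text{in case (I)},\\ \Gamma(t-s)/h&\text{in case (II)}.\end{cases}
\end{equation}

Put $U=\bar P_hI_N$. Then $\|U-I_N\|_1\le\Gamma\sqrt h$, so $U(x)$ is invertible for all $x$ and $\|U^{\pm1}\|_2\le\Gamma$. Let $v_t=U^{-1}G_t$. It satisfies \eqref{eq:time} in place of $G_t$. By \eqref{eq:prod} for $\bar\A$,
\[
\tfrac12aUv_t''=\bar\A G_t-(\bar\A U)v_t-(aU'+bU)v_t' .
\]
Every term on the right has $H^1$ norm at most $\Gamma t^{-1/2}$, because $\|\bar\A U\|_1\le\Gamma h^{-1/2}$. Therefore
\begin{equation}\label{eq:v}
\|v_t\|_2\le\Gamma,\qquad\|v_t\|_3\le\Gamma t^{-1/2}.
\end{equation}
For measurable rates, $G_t$ and $U$ themselves need not lie in $H^3$. The extra derivative makes $v_t''$ a multiplier on $H^{-1}$, which is needed in the next step.

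\smallskip
\emph{Step 2: one matrix represents the source in both cases.}
Define
\[
\xi=\chi\,(h^{-1}-\A)^{-1}\{(Q-\bar Q)U\}\in H^2 .
\]
It is the same in cases (I) and (II), and $\chi(Q-\bar Q)G_t=\{(h^{-1}-\A-\mathcal B)\xi\}v_t$. By \eqref{eq:prod}, equation \eqref{eq:W} becomes
\[
\partial_tW_t=\A W_t+(h^{-1}-\A)(\xi v_t)+r_t,\qquad r_t=\mathcal C(\xi,v_t)-(\mathcal B\xi)v_t+\mathcal BW_t .
\]
Duhamel's formula gives
\begin{equation}\label{eq:rep}
W_t=F_t(\xi v_t)+\int_0^t(h^{-1}-\A)P_{t-s}\{\xi(v_s-v_t)\}\,ds+\int_0^tP_{t-s}r_s\,ds .
\end{equation}
On $H^{-1}$, the operator $(h^{-1}-\A)P_{t-s}$ has norm at most $\Gamma/(t-s)$. By \eqref{eq:time}, the $H^{-1}$ norm of the first integral is at most $\Gamma\sqrt h\,\|\xi\|_{-1}$ in case (I), and at most $\Gamma\|\xi\|_{-1}$ in case (II).

For the second integral, write $r_t=(r_t^1)'+r_t^0$ with
\begin{align*}
r_t^1&=a\xi v_t'+\lambda a\psi'(W_t-\xi v_t),\\
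r_t^0&=(b-a'+\lambda a\psi')\xi v_t'-\tfrac12a\xi v_t''+c(W_t-\xi v_t).
\end{align*}
Let $M=\|\xi\|_{-1}+\sup_{t\le h}\|W_t\|_{-1}$, which is finite. By \eqref{eq:v},
\[
\|r_t^1\|_{-1}\le\Gamma\lambda M,\qquad\|r_t^0\|_{-1}\le\Gamma(\lambda^2+t^{-1/2})M .
\]
Since $\|P_t\|_{H^{-2}\to H^{-1}}\le\Gamma t^{-1/2}$, the second integral in \eqref{eq:rep} has $H^{-1}$ norm at most
\[
\Gamma(\lambda\sqrt h+\lambda^2h+\sqrt h)M\le\Gamma\lambda\sqrt h\,M .
\]

\smallskip
\emph{Step 3: conclusion.}
In both cases \eqref{eq:rep} now gives $M\le\Gamma\|\xi\|_{-1}+\Gamma\lambda\sqrt h\,M$. We take the constant in the statement of the theorem so large that the last term can be absorbed, here and below. Then
\begin{equation}\label{eq:M}
M\le\Gamma\|\xi\|_{-1}.
\end{equation}
In case (I) we have $v_h=I_N$. So \eqref{eq:rep} and \eqref{eq:M} give $\|W_h-F_h\xi\|_{-1}\le\Gamma\lambda\sqrt h\,\|\xi\|_{-1}$. Apply the bound on $F_h^{-1}$ from Lemma \ref{lem:sg} and absorb once more:
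\[
\|\xi\|_{-1}\le\Gamma\|\chi(P_h-\bar P_h)I_N\|_{-1}.
\]
In case (II), \eqref{eq:M} gives $\|\chi(P_h-\bar P_h)f\|_{-1}\le\Gamma h\|\xi\|_{-1}$. The last two inequalities prove the theorem. \qed

\end{document}
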